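# A SHORT PROOF OF THE SACKS–YLVISAKER THEOREM ON OPTIMUM KERNELS FOR DENSITY ESTIMATION AT A POINT

Claude

*Autonomous unpublished manuscript*

Sacks and Ylvisaker found the kernels which asymptotically minimize the maximum mean square error in estimating $f(0)$ over the $d$-dimensional densities with a given value $f(0)=\alpha>0$ and a given bound on a Taylor remainder. Competing kernels must converge at the best rate over an interval of values of $f(0)$, and the class must satisfy a nondegeneracy assumption. A self-contained proof is given under the same conditions, for every dimension and every order of expansion. The lower bound comes from evaluating a competing kernel at four explicit densities and applying the Cauchy–Schwarz inequality.

## 0. Introduction.

Suppose $X_1,\dots,X_n$ are independent with common density $f$ on $R^d$. Any measurable real function $\Gamma$, called a kernel, gives an estimate $T_\Gamma=n^{-1}\sum_{i=1}^n\Gamma(X_i)$ of $f(0)$, with risk

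$$Q(f,T_\Gamma,n)=E_f\,[T_\Gamma-f(0)]^2. \tag{0.1}$$

Let $\mathscr F_\alpha$ consist of the densities with $f(0)=\alpha$ which, on a fixed ball about $0$, lie within $m\|x\|^k$ of a polynomial of degree less than $k$. The constant kernel $\Gamma\equiv\alpha$ has zero risk on $\mathscr F_\alpha$. Sacks and Ylvisaker [10] therefore admit only kernels whose risk is at most $\Delta^2n^{-2k/(2k+d)}$ on every $\mathscr F_\beta$, $\alpha_0\le\beta\le\alpha_1$, where $0<\alpha_0<\alpha_1<\infty$. Write $q_{\alpha,n}$ for the minimax risk of these kernels on $\mathscr F_\alpha$. Their main result (Theorem 1 of [10]) is that, under Assumption A below and for large $\Delta$,

$$q_{\alpha,n}\sim q_\alpha^*\,n^{-2k/(2k+d)},\qquad \alpha_0\le\alpha\le\alpha_1, \tag{0.2}$$

and that this value is attained by rescaling one function $\hat G$. For $d=1$ and $k=2$, $\hat G$ is the kernel of Epanechnikov [6].

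The lower bound in [10] is obtained by analyzing the competing kernel. It is bounded outside the ball and then on an annulus, and its moments on a smaller ball are shown to be nearly correct. The proof then calls on the solution of a variational problem from [9], and on the stability of that solution when the moments are perturbed.

A more economical approach to linear minimax problems is to exhibit a hardest one-dimensional subfamily, whose direction is proportional to the optimal kernel. This idea is due to Ibragimov and Khas'minskii [7], Donoho and Liu [4] and Donoho [3]; Armstrong and Kolesár [1] apply it to Taylor classes in regression. The closest work is [4], which treats density estimation at a point for $k=2$ through the Hellinger modulus of continuity. A bound of this type is driven by the change in $f(0)$ along the subfamily. It therefore applies to the union of the classes $\mathscr F_\alpha$, as in the Corollary below, but is zero on a single $\mathscr F_\alpha$. We know of no earlier proof of (0.2) other than the original one.

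We borrow the idea of perturbing a density in the direction of the optimal kernel, and add one device. A multiple of a fixed step function $w$ is subtracted from the perturbation, so that $f(0)$ does not move. The restriction on the competing kernel is then needed only to show that the single number $\int\Gamma w$ is close to $1$. Its tails and moments are never estimated, and no stability argument, modulus of continuity, minimax theorem or Gaussian approximation is used. The argument also shows that the relative error in (0.2) is $O(n^{-1/(2k+d)})$.

Section 1 contains the whole proof, including the existence of $\hat G$. Section 2 gives an example and compares our conventions with those of [10]. The two-stage estimate of [10, Section 2] is not treated here.

## 1. The optimal kernels.

Fix integers $d,k\ge1$, a number $m>0$, a ball $S_0=\{x:\|x\|\le s_0\}$ with $s_0>0$, and numbers $0<\alpha_0<\alpha_1<\infty$. Let $\mathscr P$ be the space of polynomials on $R^d$ of degree at most $k-1$. The class $\mathscr F_\alpha$ consists of the probability densities $f$ for which some $P\in\mathscr P$ satisfies

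$$P(0)=\alpha,\qquad |f(x)-P(x)|\le m\|x\|^k\quad\text{for }x\in S_0. \tag{1.1}$$

The nondegeneracy condition of [10] is the following.

**Assumption A.** For each $\alpha\in[\alpha_0,\alpha_1]$ there is a $P_\alpha\in\mathscr P$ with $P_\alpha(0)=\alpha$ such that $P_\alpha+r$ agrees on $S_0$ with a probability density whenever $r$ is measurable and $|r(x)|\le m\|x\|^k$ on $S_0$.

The choices $r=\mp m\|x\|^k$ give

$$\min_{S_0}P_\alpha>0,\qquad \int_{S_0}P_\alpha<1, \tag{1.2}$$

and only this consequence will be used. With $\Delta_n=\Delta n^{-k/(2k+d)}$, $\Delta>0$, put

$$Q_{\alpha,n}(\Gamma)=\sup_{f\in\mathscr F_\alpha}Q(f,T_\Gamma,n),\qquad Q_n(\Gamma)=\sup_{\alpha_0\le\alpha\le\alpha_1}Q_{\alpha,n}(\Gamma),$$

$$q_{\alpha,n}=\inf\{Q_{\alpha,n}(\Gamma):Q_n(\Gamma)\le\Delta_n^2\}. \tag{1.3}$$

The shape of the optimal kernel is

$$\hat G(u)=\operatorname{sgn}p(u)\,\bigl(|p(u)|-\theta\|u\|^k\bigr)_+, \tag{1.4a}$$

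where $p\in\mathscr P$ and $\theta>0$ are such that

$$\int\hat GP=P(0)\quad\text{for all }P\in\mathscr P,\qquad \int|\hat G(u)|\,\|u\|^k\,du=\theta. \tag{1.4b}$$

These are equations (1.8a) and (1.8b) of [10]; see [8] and [9] for the corresponding regression problem. Write $c_0=p(0)$. Since $p$ has degree less than $k$, $\hat G$ is continuous with compact support. We construct it from the usual least-norm problem and a change of scale (compare [5]).

**Lemma 1.** *The equations (1.4a), (1.4b) have a solution. Every solution satisfies*

$$|\hat G(u)-p(u)|\le\theta\|u\|^k,\qquad c_0=\int\hat G^2+\theta^2. \tag{1.5}$$

**Proof.** Both the inequality and the pointwise identity $\hat Gp=\hat G^2+\theta|\hat G|\,\|u\|^k$ are immediate from (1.4a). Integrating the identity and using (1.4b) gives the formula for $c_0$.

For existence, set $g_P=\operatorname{sgn}P\,(|P|-\|u\|^k)_+$ and $J(P)=\int g_P^2$ for $P\in\mathscr P$. As $P$ ranges over a bounded set, the $g_P$ vanish outside a common ball. For $b\ge0$, the function $y\mapsto(|y|-b)_+^2$ has the continuous derivative $2\operatorname{sgn}y\,(|y|-b)_+$. Hence $J$ is differentiable, with derivative $2\int g_PH$ in the direction $H\in\mathscr P$. On the unit ball $|P|\le|g_P|+1$, so $J(P)\to\infty$ as $P\to\infty$ in the finite-dimensional space $\mathscr P$.

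Thus $J$ has a minimizer $P_*$ subject to $P(0)=1$, and $g=g_{P_*}$ satisfies $\int gH=0$ for all $H\in\mathscr P$ with $H(0)=0$. Equivalently, $\int gP=aP(0)$ for all $P\in\mathscr P$, where

$$a=\int g=\int gP_*\ge\int g^2>0.$$

For any $\lambda>0$, the function $a^{-1}\lambda^dg(\lambda u)$ has the form (1.4a) with $\theta=\lambda^{k+d}/a$, and it meets the first condition in (1.4b). It meets the second when $\lambda^{2k+d}=\int|g|\,\|u\|^k$. ∎

Fix any solution $\hat G$. For $\alpha\in[\alpha_0,\alpha_1]$ define

$$h=\Bigl(\frac{\alpha}{m^2n}\Bigr)^{1/(2k+d)},\qquad \hat\Gamma_{\alpha,n}(x)=h^{-d}\hat G(x/h),\qquad q_\alpha^*=c_0\,\alpha^{2k/(2k+d)}m^{2d/(2k+d)}. \tag{1.6}$$

These are the kernel and the constant of [10]. With $\delta=mh^k$ we have

$$\delta^2=\frac{\alpha}{nh^d},\qquad c_0\delta^2=q_\alpha^*\,n^{-2k/(2k+d)}. \tag{1.7}$$

The upper bound is the standard calculation of bias and variance.

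**Lemma 2.** *There is a constant $C$ such that, for all large $n$ and all $\alpha,\beta\in[\alpha_0,\alpha_1]$,*

$$Q_{\beta,n}(\hat\Gamma_{\alpha,n})\le\delta^2\Bigl(\frac{\beta+Ch}{\alpha}\int\hat G^2+\theta^2\Bigr). \tag{1.8}$$

**Proof.** Let $f\in\mathscr F_\beta$, with polynomial $P$ as in (1.1). For large $n$ the support of $\hat\Gamma_{\alpha,n}$ lies in $S_0$. By (1.4b) the bias is $\int\hat\Gamma_{\alpha,n}(f-P)$, which is at most $mh^k\theta=\delta\theta$ in absolute value.

Since $\int_{S_0}|P|\le1+\int_{S_0}m\|x\|^k$ and all norms on $\mathscr P$ are equivalent, the coefficients of $P$ are bounded independently of $f$ and $\beta$. So $f\le\beta+Ch$ on the support of $\hat\Gamma_{\alpha,n}$, and the variance is at most $(\beta+Ch)(nh^d)^{-1}\int\hat G^2$. Now use (1.7). ∎

**Theorem 1.** *Let $0<\alpha_0<\alpha_1<\infty$, let Assumption A hold, and let $\hat G$ be any solution of (1.4a), (1.4b). If $\Delta^2>(\alpha_1/\alpha_0)\,q^*_{\alpha_0}$, then for every $\alpha\in[\alpha_0,\alpha_1]$,*

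$$q_{\alpha,n}\sim Q_{\alpha,n}(\hat\Gamma_{\alpha,n})\sim q_\alpha^*\,n^{-2k/(2k+d)}.$$

*The relative errors are $O(n^{-1/(2k+d)})$.*

**Proof.** Fix $\alpha$. By (1.8) and (1.5),

$$Q_{\alpha,n}(\hat\Gamma_{\alpha,n})\le c_0\delta^2(1+O(h)),\qquad Q_n(\hat\Gamma_{\alpha,n})\le\frac{\alpha_1}{\alpha}\,c_0\delta^2(1+O(h)).$$

Since $q^*_\alpha/\alpha$ decreases in $\alpha$, the second bound is less than $\Delta_n^2$ for large $n$, and then $q_{\alpha,n}\le Q_{\alpha,n}(\hat\Gamma_{\alpha,n})$. It remains to show that

$$Q_{\alpha,n}(\Gamma)\ge c_0\delta^2(1-O(h))\qquad\text{whenever }Q_n(\Gamma)\le\Delta_n^2. \tag{1.9}$$

Below, neither the implied constants nor the meaning of "large $n$" depends on $\Gamma$.

Let $S_1$ be a translate of $S_0$ disjoint from it, let $v$ be their common volume, and put $S=S_0\cup S_1$. Let $f_0\in\mathscr F_\alpha$ be the density which equals $P_\alpha$ on $S_0$, is constant on $S_1$, and vanishes elsewhere. By (1.2), $\min_Sf_0>0$. The risk at $f_0$ is finite, so $\Gamma$ is square integrable on $S$. Define

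$$w=I_{S_0}-I_{S_1},\qquad \psi(x)=\hat G(x/h)-\frac{h^d}{v}I_{S_1}(x),\qquad \phi=\frac{\delta}{\theta}\,(\psi-c_0w). \tag{1.10}$$

For large $n$, each of these functions vanishes off $S$ and has integral $0$. The four densities to be used are $f_0$, $f_0+\eta w$ and $f_0\pm\phi$.

Fix $\eta\ne0$, independent of $n$, with $|\eta|\le\min_Sf_0$ and $\alpha+\eta\in[\alpha_0,\alpha_1]$. Then $f_0+\eta w\in\mathscr F_{\alpha+\eta}$. The biases of $T_\Gamma$ at $f_0+\eta w$ and at $f_0$ are each at most $\Delta_n$ in absolute value, and their difference is $\eta(\int\Gamma w-1)$. Therefore

$$\Bigl|\int\Gamma w-1\Bigr|\le\frac{2\Delta_n}{|\eta|}=O(h). \tag{1.11}$$

On $S_0$, by (1.5), $\phi$ differs from the polynomial $(\delta/\theta)(p(x/h)-c_0)$ by at most $\delta\|x/h\|^k=m\|x\|^k$. This polynomial vanishes at $0$, and $\sup|\phi|\to0$. Hence $f_0\pm\phi\in\mathscr F_\alpha$ for large $n$. Put $K=\Gamma-\alpha$. At any $f\in\mathscr F_\alpha$ the error of $T_\Gamma$ is $n^{-1}\sum K(X_i)$, so the risk is $\frac1n\int K^2f+\frac{n-1}{n}(\int Kf)^2$. Averaging over $f=f_0\pm\phi$ and dropping the term in $(\int Kf_0)^2$ gives

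$$Q_{\alpha,n}(\Gamma)\ge\frac1n\int K^2f_0+\frac{n-1}{n}\Bigl(\int K\phi\Bigr)^2. \tag{1.12}$$

From (1.10) and $\int w=0$,

$$c_0\int\Gamma w=\int K\psi-\frac{\theta}{\delta}\int K\phi. \tag{1.13}$$

Bound $|\int K\psi|$ by $(\int K^2f_0)^{1/2}(\int_S\psi^2/f_0)^{1/2}$, and apply the Cauchy–Schwarz inequality to the resulting sum of two terms. In view of (1.12),

$$c_0^2\Bigl(\int\Gamma w\Bigr)^2\le Q_{\alpha,n}(\Gamma)\,\Bigl\{n\int_S\frac{\psi^2}{f_0}+\frac{n}{n-1}\,\frac{\theta^2}{\delta^2}\Bigr\}. \tag{1.14}$$

On the support of $\hat G(x/h)$ we have $f_0=\alpha+O(h)$, so (1.7) gives

$$n\int_S\frac{\psi^2}{f_0}=\frac{nh^d}{\alpha}\Bigl(\int\hat G^2+O(h)\Bigr)+O(nh^{2d})=\delta^{-2}\Bigl(\int\hat G^2+O(h)\Bigr).$$

By (1.5), the quantity in braces in (1.14) is therefore $\delta^{-2}(c_0+O(h))$. Together with (1.11), this proves (1.9). ∎

**Remark 1.** Apart from integrability, which already follows from $Q_{\alpha,n}(\Gamma)<\infty$, the restriction $Q_n(\Gamma)\le\Delta_n^2$ entered the lower bound only at (1.11). Thus

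$$\liminf_{n\to\infty} n^{2k/(2k+d)}Q_{\alpha,n}(\Gamma_n)\ge q_\alpha^*$$

for every sequence of kernels whose bias tends to zero, however slowly, at the two fixed densities $f_0$ and $f_0+\eta w$.

**Corollary.** *Under the assumptions of Theorem 1, with the infimum taken over all kernels,*

$$\inf_\Gamma Q_n(\Gamma)\sim Q_n(\hat\Gamma_{\alpha_1,n})\sim q^*_{\alpha_1}n^{-2k/(2k+d)}.$$

**Proof.** The upper bound is Lemma 2 with $\alpha=\alpha_1$. Conversely, every kernel satisfies $Q_n(\Gamma)\ge\min(\Delta_n^2,q_{\alpha_1,n})$, and $\Delta^2>q^*_{\alpha_1}$. Apply Theorem 1. ∎

## 2. Remarks and examples.

**A. The cases $k=1,2$.** Here $g=(1-\|u\|^k)_+$ is orthogonal to the coordinate functions by symmetry, so one may take $P_*=1$ in Lemma 1. Then $\hat G=(c_0-\theta\|u\|^k)_+$, and the perturbation (1.10) is

$$\phi(x)=-\min\bigl(m\|x\|^k,\;c_0\delta/\theta\bigr),\qquad x\in S_0.$$

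So the densities $f_0\pm\phi$ agree at the origin, separate as fast as (1.1) allows, and then run parallel on $S_0$. For $d=1$ and $k=2$ one finds $a=4/3$, $\lambda^5=4/15$ and $\hat G(u)=\frac34\lambda(1-\lambda^2u^2)_+$. With $m=\frac12$ this gives $q^*_\alpha=\frac34\,15^{-1/5}\alpha^{4/5}$, in agreement with (0.8) of [10].

**B. Two conventions.** The last equation in (1.8b) of [10] appears there without the absolute value. It is a rescaling of the equation $\int|\hat\Gamma|M=\lambda$ which precedes it, so (1.4b) is the intended form.

In [10] the coefficients of $P$ in (1.1) are written as derivatives of $f$. Requiring these derivatives to exist in the classical sense changes nothing. Lemma 2 holds for the smaller class, and the four densities in the lower bound are $k-1$ times continuously differentiable near $0$, because $\hat G=p-\theta\|u\|^k$ there.

**C. The range of $\alpha$.** The introduction of [10] takes $\alpha_0>0$ and $\alpha_1<\infty$, while its Section 1 writes $0\le\alpha_0\le\alpha_1\le\infty$. None of the three extreme cases can be included in the theorem. If $\alpha_0=\alpha_1$, the constant kernel gives $q_{\alpha,n}=0$. If $\alpha_1=\infty$, Assumption A contradicts the bound on coefficients in the proof of Lemma 2.

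If $\alpha_0=0$, the kernel $\hat\Gamma_{0,n}$ is undefined. The proof above still gives the conclusion at each $\alpha>0$ provided $\Delta^2>(\alpha_1/\alpha)q^*_\alpha$, but no single $\Delta$ serves for all $\alpha>0$. To see this, use $h=bn^{-1/(2k+d)}$ and $\delta=mh^k$ in (1.10), with $b>0$ fixed. Relations (1.11)–(1.13) remain valid. Let $f_1$ be the density constructed like $f_0$ but from $P_{\alpha_1}$. Since $\int\psi=0$ and the risk at $f_1$ is at most $\Delta_n^2$,

$$\Bigl(\int K\psi\Bigr)^2=\Bigl(\int(\Gamma-\alpha_1)\psi\Bigr)^2\le n\Delta_n^2\int_S\frac{\psi^2}{f_1}\longrightarrow\frac{\Delta^2b^d}{\alpha_1}\int\hat G^2 .$$

Choose $b$, independently of $\alpha$, to make this limit $c_0^2/4$. Then (1.11)–(1.13) give

$$\liminf_{n\to\infty} n^{2k/(2k+d)}q_{\alpha,n}\ge\Bigl(\frac{c_0mb^k}{2\theta}\Bigr)^2$$

for every $\alpha\in(0,\alpha_1]$, whereas $q^*_\alpha\to0$ as $\alpha\to0$.
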